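# The Sample Complexity of Channel Coding Against a Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viaud and Kontoyiannis showed that the shortest blocklength at which $1/\epsilon$ messages can be sent over a memoryless channel with error probability $\epsilon$ is, within a factor of about two, $\log(1/\epsilon)$ divided by the cutoff rate. We ask what this sample complexity becomes against a jammer who knows the code but not the message. For deterministic codes and average error probability, the answer is governed by a single-letter *symmetrized cutoff rate* $J$, which can be arbitrarily small while the capacity stays bounded away from zero.

For every non-symmetrizable finite arbitrarily varying channel without cost constraints, and all $\epsilon$ below an explicit threshold, the sample complexity is $\lceil\log(1/\epsilon)/J\rceil$ up to a factor of order $\log|A|$, where $A$ is the input alphabet. This factor is unavoidable in general, and can be replaced by an absolute constant when $J\le 1/(4|A|^2)$. For the Gaussian channel with signal power $P$ and jamming power $\Lambda<P$, the constants are absolute for all $\epsilon\le\min\{J,10^{-3}\}$. If $\Lambda<P\le5\Lambda/4$, then at every noise level the sample complexity is $\log(1/\epsilon)/J+O(\log\log(1/\epsilon))$. In that case the reliability function is also constant, and equal to $J$, on an interval of rates that extends from zero towards capacity as $\Lambda\uparrow P$.

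## 1 Introduction

### 1.1 Channels, jammers and codes

The output of an *arbitrarily varying channel* (AVC) $\mathcal W$ has a law $W^n(\cdot|x^n,s^n)$ that depends on the input $x^n$ and on a state $s^n$ selected by a jammer. We consider two models.

- A *discrete AVC* has finite input, state and output alphabets $A,S,B$, and $W^n(y^n|x^n,s^n)=\prod_iW(y_i|x_i,s_i)$. All input and state sequences are allowed.
- The *Gaussian AVC* has output $Y^n=x^n+s^n+Z^n$, where $Z^n\sim N(0,\sigma^2I)$, $\|x^n\|^2\le nP$ and $\|s^n\|^2\le n\Lambda$. We assume $\sigma^2>0$ and $0<\Lambda<P$.

A *code* consists of a finite set $C_n$ of allowed inputs and a decoder $d_n$. The sender and receiver share no randomness. The jammer knows the code but not the message, so the error probability is
$$P_e=\sup_{s^n}\frac1{|C_n|}\sum_{x^n\in C_n}\mathbb P\big(d_n(Y^n)\ne x^n\,\big|\,x^n,s^n\big).$$
All logarithms are natural.

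### 1.2 Fundamental limits

The AVC was introduced by Blackwell, Breiman and Thomasian [2]. Given a kernel $U$ from $A$ to $S$, write
$$W_U(y|x,x')=\sum_sU(s|x')W(y|x,s).$$
This is the output law when $x$ is sent and the jammer imitates $x'$. A discrete AVC is *symmetrizable* if $W_U$ is symmetric in $x,x'$ for some $U$.

By the work of Ahlswede [1], Ericson [6] and Csiszár and Narayan [4], the capacity is zero for symmetrizable channels. Otherwise it equals the capacity with shared randomness. The Gaussian AVC behaves similarly [5]. Its capacity is $\frac12\log(1+\gamma_0)$, where
$$\gamma_0=\frac{P}{\Lambda+\sigma^2},$$
as long as $\Lambda<P$, and it drops to zero at $\Lambda=P$.

Error exponents for codes with shared randomness were studied in [6, 8, 13, 14]. The work closest to ours is that of Kosut and Kliewer [9], who proved a one-shot achievability bound and dispersion bounds for deterministic codes. As in [4], their decoder relies on a relative-entropy margin of non-symmetrizability. Only the positivity of this margin is used, and its effect is absorbed into the remainder of their expansion. These results therefore do not identify the blocklength needed on a channel that is close to symmetrizable.

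### 1.3 Sample complexity

Following Viaud and Kontoyiannis [15], define the *sample complexity*
$$n^*(\mathcal W,\epsilon)=\inf\Big\{n\ge1:\ \text{some code has }\max\Big\{P_e,\frac1{|C_n|}\Big\}\le\epsilon\Big\}.$$
For a discrete memoryless channel with cutoff rate $C_{1/2}$, they proved that
$$\frac{\log(1/(4\epsilon))}{C_{1/2}}\le n^*\le\frac{2\log(1/\epsilon)}{C_{1/2}}+1,\tag{1}$$
and they obtained similar bounds for the additive white Gaussian noise (AWGN) channel.

What replaces the cutoff rate in (1) when there is a jammer? The capacity formula suggests the cutoff rate against the worst memoryless jamming. That cannot be right, since it can be positive on a symmetrizable channel.

### 1.4 Outline of main results

For a discrete AVC, we define the *symmetrized cutoff rate*
$$J=\max_P\min_U\Big[-\log\sum_{x,x',y}P(x)P(x')\sqrt{W_U(y|x,x')\,W_U(y|x',x)}\Big].$$
It reduces to $C_{1/2}$ when there is no jammer, and it vanishes exactly on symmetrizable channels. Section 2 develops its properties, and Section 3 gives the two one-shot bounds that we use.

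Theorem 4.1 shows that, if $J>0$ and $\epsilon$ is below an explicit threshold depending on $J$ and $|S|$, then
$$\frac{\log(1/\epsilon)}{50\,J\log|A|}\le n^*\le\frac{5\log(1/\epsilon)}{J}+1 .$$
The factor $50\log|A|$ can be replaced by $32$ when $J\le1/(4|A|^2)$. Proposition 4.2 shows that in general a factor of order $\log|A|$ is necessary.

Theorem 4.3 concerns the leading constant as $\epsilon\downarrow0$. This constant tends to one as the channel approaches a symmetrizable channel that has positive capacity with shared randomness. It equals one for an explicit class of binary-input channels.

Section 5 treats the Gaussian AVC. With $C_{1/2}(\gamma)$ denoting the AWGN cutoff rate at signal-to-noise ratio $\gamma$, the corresponding quantity is
$$J=\min_{\sqrt\Lambda\le r\le\sqrt P}\left[\log\frac{\sqrt P}{r}+C_{1/2}\Big(\frac{(r-\sqrt\Lambda)^2}{\sigma^2}\Big)\right].\tag{2}$$
In the capacity formula, the jammer's power is added to the noise. In (2), its amplitude is subtracted from the signal. Theorem 5.3 determines $n^*$ up to absolute constants for $\epsilon\le\min\{J,10^{-3}\}$. If $C_{1/2}(\gamma_0)\ge2J$, which holds whenever $P\le5\Lambda/4$, it gives
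$$n^*=\frac{\log(1/\epsilon)}{J}+O\big(\log\log(1/\epsilon)\big).$$
Thus the factor-of-two gap in (1) closes against a strong jammer. Corollary 5.4 gives the corresponding exact value of the reliability function on an explicit interval of rates.

## 2 Preliminaries for discrete AVCs

### 2.1 Two cutoff rates

For a kernel $U$ and an input distribution $P$, let
$$K_U(x,x')=\sum_y\sqrt{W_U(y|x,x')W_U(y|x',x)},\qquad \beta(P,U)=\sum_{x,x'}P(x)P(x')K_U(x,x').$$
The function $K_U$ is symmetric, takes values in $[0,1]$, equals $1$ on the diagonal, and is concave in $U$. Define
$$J(P)=-\log\max_U\beta(P,U),\qquad F(P)=-\log\max_{U\text{ constant}}\beta(P,U),$$
where "constant" means that $U(\cdot|x')$ does not depend on $x'$. Let $J=\max_PJ(P)$ and $F=\max_PF(P)$. Then $F\ge J$, and $F$ is the cutoff rate against memoryless jamming.

**Proposition 2.1 (Basic properties).**

(i) $J=0$ if and only if the AVC is symmetrizable. If $|S|=1$, then $J=F=C_{1/2}$.

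(ii) If $P\ge\lambda P'$ pointwise, where $\lambda\ge0$, then $1-e^{-J(P)}\ge\lambda^2(1-e^{-J(P')})$. The same holds for $F$.

*Proof.* For $|S|=1$ we have $\beta=\sum_y\big(\sum_xP(x)\sqrt{W(y|x)}\big)^2$, which defines the cutoff rate. The other claims follow from
$$1-\beta(P,U)=\sum_{x,x'}P(x)P(x')\big(1-K_U(x,x')\big).$$
Here every term is nonnegative, and $K_U(x,x')=1$ exactly when $W_U(\cdot|x,x')=W_U(\cdot|x',x)$. ∎

### 2.2 Decoding metrics and jamming kernels

Our decoder comes from convex duality, as in the construction of robust tests by Goldenshluger, Juditsky and Nemirovski [7].

**Lemma 2.2 (Decoding metrics).** Fix $P$ and $\zeta>1$.

(i) There is a function $g>0$ with $g(x,x',y)g(x',x,y)=1$ such that
$$b(x'):=\max_s\sum_{x,y}P(x)W(y|x,s)g(x,x',y)\quad\text{satisfies}\quad\sum_{x'}P(x')b(x')\le\zeta e^{-J(P)}.$$

(ii) There is a function $h>0$ with $\sum_xP(x)h(x,y)\le1$ for all $y$, such that
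$$\max_s\sum_{x,y}\frac{P(x)W(y|x,s)}{h(x,y)}\le\zeta e^{-F(P)}.$$

*Proof.* For real functions $f(x,x',y)$ that are antisymmetric in $x,x'$, let
$$\Phi(f,U)=\sum_{x,x',y}P(x)P(x')W_U(y|x,x')e^{f(x,x',y)}.$$
Pair the terms $(x,x',y)$ and $(x',x,y)$. Since $\inf_u(ce^u+c'e^{-u})=2\sqrt{cc'}$ for $c,c'\ge0$, we get $\inf_f\Phi(f,U)=\beta(P,U)$. With $g=e^f$, we also have $\max_U\Phi(f,U)=\sum_{x'}P(x')b(x')$. The function $\Phi$ is convex in $f$ and linear in $U$, and $U$ ranges over a compact convex set. The minimax theorem gives (i).

For (ii), let $V$ be any mixture of the channels $W(\cdot|\cdot,s)$. By Cauchy–Schwarz, the infimum of $\sum_{x,y}P(x)V(y|x)/h(x,y)$ over admissible $h$ is $\sum_y\big(\sum_xP(x)\sqrt{V(y|x)}\big)^2$. The objective is convex in $h$ and linear in $V$, so the minimax theorem applies again. ∎

For the converse we need kernels with a small expected value of $-\log K_U$.

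**Lemma 2.3 (Jamming kernels).** Suppose $J>0$ and set $\eta=(|A|^2J/2)^{1/3}$. Let $X,X'$ be independent with an arbitrary common distribution $P$.

(i) If $\eta<1$, there is a $U$ with $K_U\ge1-\eta$ everywhere and $\mathbb E[-\log K_U(X,X')]\le J/(1-\eta)^3$.

(ii) If $1/(4|A|^2)\le J\le1/4$, there is a $U$ with $\mathbb E[-\log K_U(X,X')]\le12.5\,J\log|A|$.

*Proof.* (i) Let $P'(x)=(1-\eta)P(x)+\eta/|A|$, and let $U$ maximize $\beta(P',\cdot)$. Then
$$\sum_{x,x'}P'(x)P'(x')\big(1-K_U(x,x')\big)\le1-e^{-J}\le J.$$
Keeping only the terms $(x,x')$ and $(x',x)$ gives $1-K_U(x,x')\le|A|^2J/(2\eta^2)=\eta$. Since $P'\ge(1-\eta)P$, we also have $\mathbb E[1-K_U]\le J/(1-\eta)^2$. Now use $-\log K\le(1-K)/K$.

(ii) Applying the definition of $J$ to the uniform distribution on a pair $\{x,x'\}$ yields a kernel with $K(x,x')\ge1-2J\ge1/2$. Let $U_0$ be the average of these kernels over all pairs. By concavity, $K_{U_0}\ge|A|^{-2}$ everywhere.

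Let $U_1$ maximize $\beta(P,\cdot)$, and put $U=(1-J)U_1+JU_0$. Then
$$K_U\ge J|A|^{-2}\ge|A|^{-6},\qquad \mathbb E[1-K_U]\le1-(1-J)e^{-J}\le2J.$$
For $K\in[|A|^{-6},1]$, convexity gives $-\log K\le\frac{64}{63}(1-K)\cdot6\log|A|$, and the claim follows. ∎

## 3 Bounds for general channels

In this section we suppress the blocklength. The first bound is a quantitative form of the imitation attack of [2, 6]. It plays the role that the Le Cam bound [15, Theorem 3.2] plays in the absence of a jammer.

**Theorem 3.1 (Imitation converse).** Let $C$ be a code and $C'\subseteq C$ a nonempty subset. Assign to each $x'\in C'$ a distribution $\nu_{x'}$ on the allowed states, and put $V_{x,x'}=\int W(\cdot|x,s)\,d\nu_{x'}(s)$. If $X,X'$ are independent and uniform on $C'$, then
$$P_e+\frac1{2|C|}\ge\frac{|C'|}{2|C|}\;\mathbb E\big[1-\|V_{X,X'}-V_{X',X}\|_{\rm TV}\big].$$

*Proof.* The jammer can draw $X'$ and then a state from $\nu_{X'}$. Hence
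$$P_e\ge\frac1{|C||C'|}\sum_{x,x'\in C'}V_{x,x'}(d\ne x).$$
For $x\neq x'$, the terms $(x,x')$ and $(x',x)$ sum to at least
$$V_{x,x'}(d\ne x)+V_{x',x}(d=x)\ge1-\|V_{x,x'}-V_{x',x}\|_{\rm TV}.$$
The pairs with $x=x'$ contribute exactly $1/(2|C|)$ to the right side of the claimed inequality. ∎

The second bound is a variant of [9, Theorem 1], with essentially the same proof. The last term there is of order $M^{-1/2}$. We need order $M^{-1}$ to obtain sharp constants.

A *comparison rule* specifies, for each output $y$, when an input $x'$ *beats* an input $x$. For all $x,x'$, including $x=x'$, we require that at least one of the two beats the other.

**Theorem 3.2 (Achievability).** Suppose the set $\mathcal S$ of states is finite. Fix a comparison rule, an input distribution $\mu$, and a set $\mathcal T$ of input–output pairs. Let $X,X'\sim\mu$ be independent, let $Y_s\sim W(\cdot|X,s)$, and define
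$$q(x',s)=\mathbb P\big((X,Y_s)\in\mathcal T,\ x'\text{ beats }X\text{ at }Y_s\big).$$
Let $M$ be a positive integer. Suppose that $a,p>0$ satisfy, for every $s$,
$$\mathbb P\big((X,Y_s)\notin\mathcal T\big)+M\,\mathbb Eq(X',s)\le a,\qquad q(X',s)\le p\ \text{ almost surely}.$$
If $t\ge\log(4|\mathcal S|)$ and
$$\delta:=8a+4tp+\frac{2t}M\le\frac12,$$
then there is a code with $|C|\ge M/2\ge1/\delta$ such that, under every state, a uniformly chosen transmitted codeword is beaten by another codeword with probability at most $\delta$. In particular, $P_e\le\delta$.

*Proof.* If $\xi_1,\dots,\xi_M\in[0,c]$ is an adapted sequence with conditional means at most $\kappa$, then
$$\mathbb P\Big(\sum_m\xi_m>2M\kappa+ct\Big)\le e^{-t}.\tag{3}$$
This follows from Markov's inequality and $e^u\le1+2u$ on $[0,1]$.

Draw $X_1,\dots,X_M$ independently from $\mu$, and fix $s$. By (3), except with probability $e^{-t}$,
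$$\sum_mq(X_m,s)\le\tau:=2M\,\mathbb Eq(X',s)+pt.$$
Let $f_m$ be the probability, given the codebook, that $X_m$ is beaten by some $X_j$ with $j<m$ when $X_m$ is sent. Then
$$\mathbb E[f_m\mid X_1,\dots,X_{m-1}]\le\mathbb P\big((X,Y_s)\notin\mathcal T\big)+\sum_{j<m}q(X_j,s).$$
So the variables $f_m\mathbb 1\{\sum_{j<m}q(X_j,s)\le\tau\}$ have conditional means at most $2a+pt$. By (3), their average is at most $4a+2pt+t/M=\delta/2$, except with probability $e^{-t}$. The same argument in reverse order handles competitors with $j>m$.

Since $3|\mathcal S|e^{-t}<1$, some realization satisfies all three bounds for every $s$. A repeated word is always beaten, so at most $\delta M$ indices carry repeated words. Deleting them does not increase the average probability of being beaten. At each output at most one codeword is unbeaten by the others, and the decoder returns it. Finally, $M/2\ge1/\delta$ because $t\ge1$. ∎

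## 4 Sample complexity of discrete AVCs

### 4.1 Nonasymptotic bounds

**Theorem 4.1 (Sample complexity of discrete AVCs).** Let $\mathcal W$ be a discrete AVC with $J>0$, and let $0<\epsilon\le1/2$.

(a) We have $n^*(\mathcal W,\epsilon)\le n$ for every $n$ satisfying
$$nJ\ge2\log(1/\epsilon)+\log\big(400\,n\log(4|S|)\big).\tag{4}$$

(b) We have
$$n^*(\mathcal W,\epsilon)\ge\frac{\log(1/(6\epsilon))}{cJ}$$
with $c=25\log|A|$. If $J\le1/(4|A|^2)$, this also holds with $c=16$.

In particular, for $\epsilon\le\min\big\{\frac1{36},\frac{J}{450\log(4|S|)}\big\}$,
$$\frac{\log(1/\epsilon)}{2cJ}\le n^*(\mathcal W,\epsilon)\le\frac{5\log(1/\epsilon)}J+1.\tag{5}$$

*Proof.* The lower bound in (5) follows directly from (b). For the upper bound, the inequality $\log n\le nJ/3+\log(3/(eJ))$ shows that (4) holds once $nJ\ge4.5\log(1/\epsilon)$.

To prove (a), fix $P$ and take $g,b$ from Lemma 2.2 with $\zeta^n=5/4$. By Markov's inequality, the set
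$$G=\Big\{x^n:\prod_ib(x_i)\le\tfrac52e^{-nJ(P)}\Big\}$$
has $P^n(G)\ge1/2$. Let $\mu$ be $P^n$ conditioned on $G$, so that $\mu\le2P^n$. For $X^n\sim\mu$, every $x'^n\in G$ and every state sequence,
$$\mathbb P\Big(\prod_ig(X_i,x_i',Y_i)\ge1\Big)\le2\prod_ib(x'_i)\le5e^{-nJ(P)}.\tag{6}$$

Say that $x'^n$ beats $x^n$ when $\prod_ig(x_i,x_i',y_i)\ge1$. This is a comparison rule, because interchanging the two words inverts the product. Choose $P$ with $J(P)=J$, and apply Theorem 3.2 with $\mathcal T$ the whole space and
$$p=5e^{-nJ},\qquad a=Mp,\qquad t=n\log(4|S|),\qquad M=\lceil4t/\epsilon\rceil.$$
Since $8M+4t\le40t/\epsilon$, we obtain $\delta\le200te^{-nJ}/\epsilon+\epsilon/2$. By (4), this is at most $\epsilon$.

For (b), we may assume $\epsilon<1/6$. If $J>1/4$, the claim follows from $|A|^n\ge|C_n|\ge1/\epsilon$.

Otherwise, let $X^n,X'^n$ be independent uniform codewords from a code with $\max\{P_e,1/|C_n|\}\le\epsilon$. Lemma 2.3 provides kernels $U_i$ with
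$$\mathbb E[-\log K_{U_i}(X_i,X_i')]\le cJ/2.$$
Here we use part (i) when $J\le1/(4|A|^2)$, noting that then $\eta\le1/2$ and that $16\le25\log|A|$. In the remaining case we use part (ii).

Apply Theorem 3.1 with $C'=C_n$ and $\nu_{x'^n}=\prod_iU_i(\cdot|x_i')$. Le Cam's inequality $1-\|V-V'\|_{\rm TV}\ge\frac12\big(\sum\sqrt{VV'}\big)^2$ and Jensen's inequality give
$$3\epsilon\ge\frac12\,\mathbb E\prod_iK_{U_i}(X_i,X_i')^2\ge\frac12e^{-cnJ},$$
which is (b). ∎

**Remarks.**

1. *The state alphabet.* Some dependence on $|S|$ in (4) is necessary. Let $A=\{0,1\}\times\{1,\dots,2k\}$, and let a state be any set of at most $k$ inputs. The output is an erasure if the input belongs to that set, and is the input's first component otherwise. The uniform distribution has $\beta\le\frac12+\frac14$ for every $U$, so $J\ge\log(4/3)$. However, a code with at most $k$ words can be erased completely, while a code with $P_e\le1/3$ has at most $\frac32\,3^n$ words. Thus $n^*(\mathcal W,1/3)\ge\log_3(2k/3)$, which is of order $\log\log|S|$.

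2. *The range of $\epsilon$.* The term $\log n$ in (4) is the reason that the threshold in (5) depends on $J$. We do not know whether it can be removed.

### 4.2 The size of the input alphabet

The ordinary cutoff rate is additive over channel uses. The symmetrized cutoff rate is not, and this forces the factor $\log|A|$ in Theorem 4.1.

**Proposition 4.2 (The logarithm is necessary).** For every $N=2^k$ with $k\ge7$, there is a discrete AVC with $|A|=2N$ and $0<J\le\log10$ such that
$$\limsup_{\epsilon\downarrow0}\frac{n^*(\mathcal W,\epsilon)}{\log(1/\epsilon)}\le\frac4{\log(\sqrt N/11)}.$$

*Proof.* We borrow from zero-error theory the device of using a graph and its complement in consecutive channel uses. Let $A=\mathbb F_2\times\mathbb F_2^k$, and write $(j,u)\sim(j',u')$ if $j=j'=\langle u,u'\rangle$. A state is a pair $(z,T)$ with $z\in A$, $T\subset A$ and $|T|\le5\sqrt N$. On input $x$, the output is an erasure if $x\in T$. For $x\notin T$, it is the set $\{x,z\}$ if $x\sim z$, and the set $\{x\}$ otherwise.

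Given $P$, let $T=\{x:P(x)\ge1/(5\sqrt N)\}$, and let $U$ map $x'$ to $(x',T)$. Then $K_U(x,x')=1$ if both inputs lie in $T$, or if both lie outside $T$ and $x\sim x'$.

Let $p_j(u)=P(j,u)\mathbb 1\{(j,u)\notin T\}$, and let $m_j$ be its total mass. The matrix with entries $(-1)^{\langle u,u'\rangle}$ has operator norm $\sqrt N$. Therefore
$$\sum_{\langle u,u'\rangle=j}p_j(u)p_j(u')\ge\tfrac12\big(m_j^2-\sqrt N\|p_j\|_2^2\big)\ge\tfrac12\big(m_j^2-m_j/5\big).$$
With $\tau=P(T)$, this gives $\beta(P,U)\ge\tau^2+\frac14(1-\tau)^2-\frac1{10}\ge\frac1{10}$. Hence $J\le\log10$.

Now regard two channel uses as one use of a new AVC, whose input $u\in\mathbb F_2^k$ is sent as $((0,u),(1,u))$. An output without erasures determines $u$, because a second candidate $u'$ would have to satisfy both $\langle u,u'\rangle=0$ and $\langle u,u'\rangle=1$. So for $u\ne u'$, the coefficient $K_U(u,u')$ is at most the mean of the erasure probabilities under its two laws.

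Under any state, a uniform input suffers an erasure with probability at most $10/\sqrt N$. For the uniform distribution and every $U$, it follows that $\beta\le1/N+10/\sqrt N\le11/\sqrt N$. Theorem 4.1(a), applied to the new AVC, gives the stated bound.

Finally, $J>0$, since by Theorem 3.1 a symmetrizable AVC has $n^*=\infty$ for $\epsilon<1/3$. ∎

### 4.3 The actual rate

As in [15], let $R_{\rm act}(\epsilon)=\log(1/\epsilon)/n^*(\mathcal W,\epsilon)$. Write $\underline R$ and $\overline R$ for its lower and upper limits as $\epsilon\downarrow0$. The next result is proved in Appendix A.

**Theorem 4.3 (Limiting actual rate).** Let $\mathcal W$ be a discrete AVC with $J>0$.

(a) $\underline R\ge\max_P\min\{J(P),F(P)/3\}$.

(b) Let $\eta=(|A|^2J/2)^{1/3}$ and $\theta=\big(3J/(1-e^{-F})\big)^{1/2}$. If both are less than $1$, then
$$(1-\theta)^2(1-e^{-J})\le\underline R\le\overline R\le\frac J{(1-\eta)^3}.$$

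(c) If $|A|=2$ and $F\ge3J$, then $\lim_{\epsilon\downarrow0}R_{\rm act}(\epsilon)=J$.

By (b), if $J\to0$ while $|A|$ is fixed and $F$ stays bounded away from zero, then both $\underline R/J$ and $\overline R/J$ tend to $1$. This regime does not exist without a jammer, since then $F=J$.

For an example of (c), take $A=S=\{0,1\}$. With probability $1-\lambda$ the receiver sees the integer $x+s$, and with probability $\lambda$ it sees a flagged copy of $x$. Here $e^{-J}=1-\lambda/2$ and $e^{-F}=(3-\lambda)/4$, so $F\ge3J$ for $0<\lambda\le1/5$. In that range,
$$n^*(\mathcal W,\epsilon)\sim\frac{\log(1/\epsilon)}{-\log(1-\lambda/2)}\qquad\text{as }\epsilon\downarrow0,$$
although the capacity is at least $F>\log(4/3)$ for every $\lambda>0$.

## 5 The Gaussian AVC

### 5.1 Preliminaries

From now on $P$ denotes the signal power and $J$ is given by (2). For the AWGN channel, Gallager's function and the random coding exponent are
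$$E_0(\rho,\gamma)=\max_{0<b\le1}\frac12\Big[(1+\rho)(1-b)+\log b+\rho\log\Big(b+\frac\gamma{1+\rho}\Big)\Big],$$
$$E_r(R,\gamma)=\max_{0\le\rho\le1}\big[E_0(\rho,\gamma)-\rho R\big].$$
The cutoff rate is $C_{1/2}(\gamma)=E_0(1,\gamma)$. With $\Delta=\sqrt{4+\gamma^2}$,
$$C_{1/2}(\gamma)=\frac{2+\gamma-\Delta}4+\frac12\log\frac{2+\Delta}4=\min_{-1<u<1}\Big[\frac{\gamma(1-u)}4-\frac12\log(1-u^2)\Big].\tag{7}$$
The first expression is in [15, Proposition 5.1]. The second follows by differentiation, the minimizer being $u=\gamma/(2+\Delta)$. So $C_{1/2}$ is increasing and concave, vanishes at zero, and has slope at most $1/4$.

The two terms in (2) cannot vanish together, so $J>0$. If $P-\sqrt{P\Lambda}\le2\sigma^2$, the slope bound shows that the minimum is attained at $r=\sqrt P$, and then
$$J=C_{1/2}\big((\sqrt P-\sqrt\Lambda)^2/\sigma^2\big).$$
Smaller values of $r$ describe a jammer who first guesses a ball of radius $r\sqrt n$ containing the transmitted word, and then imitates a codeword in that ball.

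### 5.2 Error probability bounds

The following two results are proved in Appendix B.

**Theorem 5.1 (Gaussian converse).** Every code of blocklength $n$ for the Gaussian AVC satisfies
$$P_e+\frac1{2|C_n|}\ge\frac{e^{-nJ}}{2\pi(nJ+2)}.$$

**Theorem 5.2 (Gaussian achievability).** For integers $n\ge4$ and $M\ge1$, and for $0<\rho\le1$, put $\gamma_n=\gamma_0e^{-2/n}$ and
$$p_n=\frac{en}2e^{-(n-4)J},\qquad a_n=\min\big\{Mp_n,\ 72M^\rho e^{-(n-1)E_0(\rho,\gamma_n)}\big\},$$
$$\delta_n=8a_n+2n^2p_n+\frac{n^2}M.$$
If $\delta_n\le1/2$, there is a code with $|C_n|\ge M/2\ge1/\delta_n$ and $P_e\le(n+1)\delta_n$.

### 5.3 Sample complexity of the Gaussian AVC

Let
$$\Gamma=\min\Big\{J,\ \tfrac12\max\{J,C_{1/2}(\gamma_0)\}\Big\},$$
so that $J/2\le\Gamma\le J$.

**Theorem 5.3 (Sample complexity of the Gaussian AVC).** Let $0<\epsilon\le1/2$ and $\ell=\log(1/\epsilon)$. Then
$$\frac{\ell-\log(10(\ell+2))}J\le n^*\le\min\big\{n:(n-4)\Gamma\ge\ell+\log(30n^4)\big\}.\tag{8}$$
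In particular, for $\epsilon\le\min\{J,10^{-3}\}$,
$$\frac\ell{3J}\le n^*\le\frac{24\,\ell}J+5.\tag{9}$$
If $C_{1/2}(\gamma_0)\ge2J$, then, with the channel fixed and $\epsilon\downarrow0$,
$$n^*=\frac\ell J+O(\log\ell).\tag{10}$$
This last condition holds for every $\sigma^2>0$ when $\Lambda<P\le5\Lambda/4$.

*Proof.* At $n=n^*$, Theorem 5.1 gives $nJ+\log(3\pi(nJ+2))\ge\ell$. This implies the lower bound in (8) when $nJ\le\ell$, and that bound is trivial otherwise.

For the upper bound, put $w=e^{-(n-4)\Gamma}$, and use Theorem 5.2 with $\rho=1$ and $M=\lceil1/w\rceil\le2/w$. Concavity gives $(n-1)C_{1/2}(\gamma_n)\ge(n-3)C_{1/2}(\gamma_0)$. Since $2\Gamma\le\max\{J,C_{1/2}(\gamma_0)\}$, it follows that $a_n\le18nMw^2\le36nw$. Also $p_n\le1.4nw$. Hence
$$(n+1)\delta_n\le(n+1)(288n+2.8n^3+n^2)\,w\le30n^4w\le\epsilon.$$

The lower bound in (9) follows from (8) because $\ell\ge\log1000$. For the upper bound, take $n=\lceil24\ell/J\rceil+4$. Since $1/J\le e^\ell$, we have $n\le24e^{2\ell}$, and so
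$$\ell+\log(30n^4)\le9\ell+17\le12\ell\le(n-4)\Gamma.$$
If $C_{1/2}(\gamma_0)\ge2J$, then $\Gamma=J$, and (8) gives (10).

Finally, suppose $P\le5\Lambda/4$, and rescale so that $\Lambda=1$. As $C_{1/2}(5/4)>0.265$, concavity gives $C_{1/2}(\gamma_0)\ge0.21P/(1+\sigma^2)$. If $\sigma^2\le1/10$, taking $r=1$ in (2) gives
$$2J\le\log P\le0.18P\le C_{1/2}(\gamma_0).$$
If $\sigma^2>1/10$, taking $r=\sqrt P$ gives
$$2J\le\frac{(\sqrt P-1)^2}{2\sigma^2}\le\frac{0.007}{\sigma^2}\le\frac{0.077}{1+\sigma^2}\le C_{1/2}(\gamma_0).\qquad∎$$

Let $\epsilon^*(n,R)$ be the infimum of $P_e$ over codes with $|C_n|\ge e^{nR}$.

**Corollary 5.4 (A flat reliability function).** Suppose $C_{1/2}(\gamma_0)\ge2J$, and let $R_1$ solve $E_r(R_1,\gamma_0)=J$. Then $R_1\ge J$, and
$$\lim_{n\to\infty}-\frac1n\log\epsilon^*(n,R)=J$$
for $J<R\le R_1$. If also $P\le2\Lambda$, this holds for all $0<R\le R_1$.

Both hypotheses hold when $P\le5\Lambda/4$. As $\Lambda\uparrow P$ with $P$ and $\sigma^2$ fixed, $J$ tends to zero, and so does the gap between $R_1$ and the capacity.

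*Proof.* We have $E_r(J,\gamma_0)\ge C_{1/2}(\gamma_0)-J\ge J$, so $R_1\ge J$. Apply Theorem 5.2 with $M=\lceil2e^{nR_1}\rceil$ and the value of $\rho$ attaining $E_r(R_1,\gamma_0)$. Since $\gamma_n\to\gamma_0$, each term of $\delta_n$ is at most $e^{-nJ+o(n)}$. This proves achievability for all $R\le R_1$. For $R>J$, the converse follows from Theorem 5.1.

Now let $P\le2\Lambda$. Among any $n+2$ vectors in $\mathbb R^n$, two have a nonnegative inner product. So every code of that size contains two words $x,x'$ with $\|x-x'\|^2\le2nP\le4n\Lambda$. The states $\pm(x'-x)/2$ are allowed, and they move these words to their common midpoint. Hence $P_e\ge1/(2|C_n|)$. Theorem 5.1 then gives $P_e\ge e^{-nJ}/(4\pi(nJ+2))$, which is the converse at every positive rate. ∎

## Appendix A: Proof of Theorem 4.3

**Part (a).** Fix $P$ and $0<r<\min\{J(P),F(P)/3\}$. Take $\mu$ and $g$ as in (6), and take $h$ from Lemma 2.2(ii) with $\zeta e^{-F(P)}\le e^{-3r}$. Let
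$$\mathcal T=\Big\{(x^n,y^n):\prod_ih(x_i,y_i)\ge e^{2nr}\Big\}.$$
Say that $x'^n$ beats $x^n$ if $(x^n,y^n)\notin\mathcal T$, or if both $(x'^n,y^n)\in\mathcal T$ and $\prod_ig(x_i,x_i',y_i)\ge1$. This is a comparison rule.

By Markov's inequality and $\mu\le2P^n$, for every state sequence and every $y^n$,
$$\mathbb P\big((X^n,Y^n)\notin\mathcal T\big)\le2e^{-nr},\qquad\mu\{x^n:(x^n,y^n)\in\mathcal T\}\le2e^{-2nr}.$$
With $M=\lceil e^{nr}\rceil$, Theorem 3.2 therefore applies with $a=6e^{-nr}$, $p=5e^{-nr}$ and $t=n\log(4|S|)$. It gives $\delta=O(ne^{-nr})$, so $\underline R\ge r$.

**Part (b), lower bound.** Let $P_J$ and $P_F$ attain $J$ and $F$, and put $P=(1-\theta)P_J+\theta P_F$. By Proposition 2.1(ii),
$$J(P)\ge(1-\theta)^2(1-e^{-J}),\qquad F(P)\ge\theta^2(1-e^{-F})=3J.$$
Now apply (a).

**Part (b), upper bound.** We must avoid the square in Le Cam's inequality. As in the zero-rate converse of Shannon, Gallager and Berlekamp [12], we do this by finding pairs of codewords with a balanced likelihood ratio. We find them using the pinning argument of [10, 11].

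Let $X^n$ be a uniform codeword and $k=\lceil\sqrt n\rceil$. Apply the chain rule to $I(X_i;X_{j_1},\dots,X_{j_k})\le\log|A|$ and average over all indices. This yields a set $T$ of fewer than $k$ coordinates with
$$\frac1{n^2}\sum_{i,j}I(X_i;X_j|X_T)\le\frac{\log|A|}k.$$
The values of $X_T$ for which the conditional average exceeds $2\log|A|/k$ have total probability at most $1/2$. The values of probability below $|A|^{-k}/3$ have total probability at most $1/3$. Conditioning on any other value gives a subcode $C'$ with $|C'|/|C_n|\ge|A|^{-k}/3$.

From now on let $X^n,X'^n$ be independent and uniform on $C'$, so that
$$\frac1{n^2}\sum_{i,j}I(X_i;X_j)\le\frac{2\log|A|}k.\tag{11}$$
Take $U_i$ from Lemma 2.3(i) for the law of $X_i$, and use $\nu_{x'^n}=\prod_iU_i(\cdot|x_i')$. Given $X^n,X'^n$, draw independent variables $\tilde Y_i$ with laws proportional to $\sqrt{W_{U_i}(\cdot|X_i,X_i')W_{U_i}(\cdot|X_i',X_i)}$, and set
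$$L_i=\log\frac{W_{U_i}(\tilde Y_i|X_i,X_i')}{W_{U_i}(\tilde Y_i|X_i',X_i)},\qquad L=\sum_iL_i.$$
Since $\min\{V,V'\}=\sqrt{VV'}\,e^{-|\log(V/V')|/2}$,
$$\mathbb E\big[1-\|V_{X^n,X'^n}-V_{X'^n,X^n}\|_{\rm TV}\big]=\mathbb E\Big[e^{-|L|/2}\prod_iK_{U_i}(X_i,X_i')\Big].\tag{12}$$
Given the two codewords, the mean of $\cosh(L_i/2)$ is at most $1/K_{U_i}(X_i,X_i')$. Hence
$$\mathbb E[L_i^2\mid X^n,X'^n]\le8/K_{U_i}(X_i,X_i').\tag{13}$$
The right side is at most $v:=8/(1-\eta)$.

The conditional mean of $L_i$ is an antisymmetric function of $(X_i,X_i')$. It is bounded by $\sqrt v$ and has mean zero. The mutual information between $(X_i,X_i')$ and $(X_j,X_j')$ is $2I(X_i;X_j)$. So Pinsker's inequality gives $|\mathbb EL_iL_j|\le2v\sqrt{I(X_i;X_j)}$ for $i\ne j$. By (11),
$$\mathbb EL^2\le nv+2vn^2\sqrt{2\log|A|/k}=o(n^2).$$
By Jensen's inequality, (12) is at least $\exp\{-nJ/(1-\eta)^3-o(n)\}$, uniformly over codes. Since $|C'|/|C_n|\ge e^{-o(n)}$, Theorem 3.1 gives a lower bound of the same form on $\max\{P_e,1/|C_n|\}$. As $n^*\to\infty$ when $\epsilon\downarrow0$, we conclude that $\overline R\le J/(1-\eta)^3$.

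**Part (c).** For $A=\{0,1\}$, we have $\beta(P,U)=1-2P(0)P(1)(1-K_U(0,1))$. The uniform distribution therefore attains both $J$ and $F$, and (a) gives $\underline R\ge J$.

Let $U$ attain $z=\max_UK_U(0,1)$, so that $e^{-J}=(1+z)/2$. Since $3J\le F\le\log2$, we have $z>0$. Use $U$ in every coordinate, and let $C'$ be a constant-weight subcode with $|C'|\ge|C_n|/(n+1)$.

Two words of $C'$ have equally many coordinates of the forms $(0,1)$ and $(1,0)$. Given these words, $L$ therefore has mean zero, and by (13) its variance is at most $8n/z$. So (12) is at least
$$e^{-\sqrt{2n/z}}\;\mathbb E\,z^{d_H(X^n,X'^n)},$$
where $d_H$ is the Hamming distance. The matrix $(z^{d_H})$ on $\{0,1\}^n$ is positive semidefinite, and the all-ones vector is an eigenvector with eigenvalue $(1+z)^n$. Hence $\mathbb Ez^{d_H}\ge((1+z)/2)^n=e^{-nJ}$. Theorem 3.1 now gives $\overline R\le J$. ∎

## Appendix B: Gaussian error probability bounds

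### B.1 Proof of Theorem 5.1

Let $Q$ be the standard Gaussian tail function. Craig's formula [3] states that $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi$ for $x\ge0$. Consequently, for a random variable $\xi\ge0$ and a constant $a\ge0$,
$$\mathbb Ee^{-\lambda\xi^2/2}\ge e^{-\lambda a}\ \text{ for all }\lambda\ge1\quad\Longrightarrow\quad\mathbb EQ(\xi)\ge Q(\sqrt{2a}).\tag{14}$$
Let $r$ attain (2), and write $J=J_1+J_2$, where
$$J_1=\log(\sqrt P/r),\qquad J_2=C_{1/2}(\gamma),\qquad\gamma=(r-\sqrt\Lambda)^2/\sigma^2.$$

We first find a ball containing many codewords. Append a coordinate to each codeword so that it lies on the sphere of radius $\sqrt{nP}$ in $\mathbb R^{n+1}$. Choose $\theta\in(0,\pi/2]$ with $\sin\theta=r/\sqrt P$. A cap of half-angle $\theta$ has normalized measure $\mathbb EQ(\|G\|\cot\theta)$, where $G$ is standard normal in $\mathbb R^n$. For $\lambda\ge1$,
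$$\mathbb Ee^{-\lambda\|G\|^2\cot^2\theta/2}=(1+\lambda\cot^2\theta)^{-n/2}\ge(\sin\theta)^{n\lambda}=e^{-\lambda nJ_1}.$$
By (14) and averaging over caps, some cap contains a subcode $C'$ with $|C'|/|C_n|\ge Q(\sqrt{2nJ_1})$. The cap lies in a ball of radius $r\sqrt n$. Dropping the extra coordinate, we obtain $z\in\mathbb R^n$ with $\|x-z\|\le r\sqrt n$ for all $x\in C'$.

Let $c=\sqrt\Lambda/r$, and assign to $x'\in C'$ the allowed state $c(x'-z)$. The laws $V_{x,x'}$ and $V_{x',x}$ are Gaussian, and their means differ by $(1-c)(x-x')$. With $v=(1-c)(x-z)/\sigma$ and $v'$ defined likewise,
$$1-\|V_{x,x'}-V_{x',x}\|_{\rm TV}=2Q(\|v-v'\|/2),\qquad\|v\|^2,\|v'\|^2\le n\gamma.$$

Take $x,x'$ independent and uniform on $C'$. Let $\varphi_v$ be the $N(v,I)$ density, and let $\psi$ be the $N(0,\frac{1+u}{1-u}I)$ density, where $|u|<1$. Cauchy–Schwarz and a Gaussian integration give
$$\mathbb Ee^{-\|v-v'\|^2/8}=\int\big(\mathbb E\sqrt{\varphi_v}\big)^2\ge\Big(\mathbb E\int\sqrt{\varphi_v\psi}\Big)^2\ge(1-u^2)^{n/2}e^{-n\gamma(1-u)/4}.$$
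Apply this to $\sqrt\lambda\,v$ and optimize over $u$. By (7) and concavity, for $\lambda\ge1$,
$$\mathbb Ee^{-\lambda\|v-v'\|^2/8}\ge e^{-nC_{1/2}(\lambda\gamma)}\ge e^{-\lambda nJ_2}.$$
Now (14) and Theorem 3.1 yield
$$P_e+\frac1{2|C_n|}\ge Q\big(\sqrt{2nJ_1}\big)\,Q\big(\sqrt{2nJ_2}\big).$$
The standard Mills ratio bound states that
$$Q(\sqrt{2a})\ge\frac{e^{-a}}{\sqrt\pi(\sqrt a+\sqrt{a+2})}\ge\frac{e^{-a}}{2\sqrt{\pi(a+1)}}.$$
Together with $2\sqrt{(nJ_1+1)(nJ_2+1)}\le nJ+2$, this proves the theorem. ∎

### B.2 Proof of Theorem 5.2

Let $\mu$ be uniform on the sphere of radius $\sqrt{nP}$ in $\mathbb R^n$. Say that $x'$ beats $x$ at $y$ if $\|y-x'\|\le\|y-x\|$.

*Reduction to finitely many states.* The unit sphere has an $n^{-1/2}$-net with at most $(1+2\sqrt n)^n$ points. Every unit vector has inner product at least $1-1/(2n)\ge e^{-1/n}$ with some net point, so the convex hull of the net contains the ball of radius $e^{-1/n}$.

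Let $\Lambda_1=\Lambda e^{2/n}$, and let $\mathcal S$ be the net scaled by $\sqrt{n\Lambda_1}$. By Carathéodory's theorem, every allowed state is a convex combination of $n+1$ points of $\mathcal S$. For a fixed codeword and noise vector, the set of states under which no other codeword beats it is convex. So if the probability of being beaten is at most $\delta_n$ on $\mathcal S$, then $P_e\le(n+1)\delta_n$.

Since $\log(4|\mathcal S|)\le n^2/2$ for $n\ge4$, it remains to verify the hypotheses of Theorem 3.2 with $t=n^2/2$, $p=p_n$ and $a=a_n$.

*A competitor chosen by the jammer.* Fix $x'$ on the sphere and $s\in\mathcal S$. Rotate so that $x'=\sqrt{nP}\,e_1$ and $s\in\mathrm{span}(e_1,e_2)$. For $X\sim\mu$, the first two coordinates $(\alpha_1,\alpha_2)$ of $X/\sqrt{nP}$ have density
$$\frac{n-2}{2\pi}(1-\alpha_1^2-\alpha_2^2)^{(n-4)/2}$$
on the open unit disc. Define $r\in(0,\sqrt P]$ and $u$ by
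$$r=\frac{\sqrt P\,(1-\alpha_1)}{\sqrt{(1-\alpha_1)^2+\alpha_2^2}},\qquad1-u=\frac{(1-\alpha_1)^2+\alpha_2^2}{1-\alpha_1},$$
and let $D=\|x'-X\|$. Direct substitution gives
$$1-\alpha_1^2-\alpha_2^2=\frac{r^2}P(1-u^2),\qquad D^2=2nr^2(1-u).$$
In particular, $|u|<1$. By Cauchy–Schwarz in the plane of $e_1,e_2$,
$$\langle s,x'-X\rangle\le\frac{D^2}2\cdot\frac{\sqrt{\Lambda_1}}r.$$

The word $x'$ beats $X$ exactly when $\langle s+Z^n,x'-X\rangle\ge D^2/2$. Given $X$, the probability of this event is therefore at most
$$\exp\Big\{-\frac{n(1-u)(r-\sqrt{\Lambda_1})_+^2}{4\sigma^2}\Big\}.$$
By (7), the product of this bound and the density is at most $\frac n{2\pi}e^{-(n-4)H(r)}$, where
$$H(r)=\log\frac{\sqrt P}r+C_{1/2}\Big(\frac{(r-\sqrt{\Lambda_1})_+^2}{\sigma^2}\Big).$$
Substituting $\max\{re^{-1/n},\sqrt\Lambda\}$ for $r$ in (2) shows that $J\le H(r)+1/n$. Integrating over the disc, we obtain
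$$\mathbb P(x'\text{ beats }X)\le p_n.\tag{15}$$

*Random competitors.* Let $\omega(x,y)=\mu\{x':x'\text{ beats }x\text{ at }y\}$, and take $\mathcal T=\{M\omega\le1\}$. Then
$$\mathbb P\big((X,Y_s)\notin\mathcal T\big)+M\,\mathbb Eq(X',s)=\mathbb E\min\{1,M\omega(X,Y_s)\}.$$
By (15), this is at most $Mp_n$. It is also at most $M^\rho\,\mathbb E\,\omega(X,Y_s)^\rho$, which we bound by comparison with the AWGN channel. For that channel, at signal-to-noise ratio $\gamma$ and with $n\ge2$, it is shown in [15, Appendix C.1] that
$$\mathbb E\,\omega(X,Y)^\rho\le\big(1+2^{1-\rho}e^{E_0(\rho,\gamma)}\big)e^{-nE_0(\rho,\gamma)}\le3e^{-(n-1)E_0(\rho,\gamma)}.\tag{16}$$

By rotational symmetry, $\mathbb E\,\omega(X,X+w)^\rho$ depends only on $\|w\|$. It is nondecreasing in $\|w\|$, because the inequality $\langle w,x'-x\rangle\ge\|x'-x\|^2/2$ is preserved when $w$ is scaled up. Moreover, $\|s+Z^n\|$ is stochastically increasing in $\|s\|$. Thus $\mathbb E\,\omega(X,Y_s)^\rho$ is a nondecreasing function of $\|s\|$.

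Replace $s$ by an independent $N(0,\Lambda_2I)$ vector, where $\Lambda_2=P/\gamma_n-\sigma^2\ge\Lambda_1$. The result is the AWGN channel at signal-to-noise ratio $\gamma_n$. The new state has norm at least $\|s\|$ with probability at least
$$\mathbb P(\chi_n^2>n)\ge\frac1{4(3+12/n)}\ge\frac1{24}.$$
Here we used the fourth-moment inequality $\mathbb P(\xi>0)\ge(\mathbb E\xi^2)^2/(4\,\mathbb E\xi^4)$ for centered $\xi$. By (16),
$$\mathbb E\,\omega(X,Y_s)^\rho\le72\,e^{-(n-1)E_0(\rho,\gamma_n)}.$$
So Theorem 3.2 applies with $a=a_n$, which completes the proof. ∎
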